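# MINIMAX REGRET OVER ALL SAMPLE SIZES IN REGRESSION MODEL SELECTION AND THE OPTIMAL DIMENSION PENALTY

Claude

*Autonomous unpublished manuscript*

> We study the choice among nested normal regression models when one unknown distribution generates the data at every sample size. Regret is measured against the model that predicts best at the current sample size, and is summed over the sample sizes up to $N$. We find the order of the minimax cumulative regret, over all selection rules, for every number $m\le\infty$ of explanatory variables. If $m=o(\log N)$, the value is asymptotic to $2m\log(m^{-1}\log N)$ and the minimax penalty per parameter to $\log(m^{-1}\log N)$. For fixed $m$ this is the critical penalty of Hannan and Quinn. If $m\ge\log N$, the minimax order obeys a cube root law and is attained by Akaike's penalty with a correction for degrees of freedom. For $m=\infty$ the order is $N^{1/3}$, although the minimax regrets of the separate sample sizes add up to order $N^{1/2}$. Schwarz's penalty attains the minimax order in neither regime.

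*AMS subject classifications.* 62J05, 62C20.

*Key words and phrases.* Model selection, cumulative regret, dimension penalty, cube root asymptotics.

**1. Introduction.** Let $Y$ be a response, let $X_1,\dots,X_m$, $m\le\infty$, be explanatory variables listed in a fixed order, and let $G$ be their joint distribution. From $n$ independent observations one can regress $Y$ on the first $k$ variables and predict a new response. Denote the mean squared error of this prediction by $\theta_n^k$. The best $k$ depends on $G$ and on $n$, and a selection rule tries to follow it. The usual rules maximize the log-likelihood of model $k$ minus a penalty $C_n(k)$. The penalty per parameter is $1$ in Akaike (1974), just above $\log\log n$ in Hannan and Quinn (1979) and $\frac12\log n$ in Schwarz (1978). These values come from three different aims: prediction, strong consistency and approximation of posterior probabilities.

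Goldenshluger and Greenshtein (2000) proposed to determine the penalty by minimizing the largest regret relative to $\min_k\theta_n^k$; see Shibata (1986) for a related criterion. For two models they showed that the minimax penalties stay bounded. Under normality, and for a large difference of dimensions, these penalties are close to Akaike's. They traced the disagreement with Schwarz to the fact that their least favorable distribution changes with $n$, whereas his prior does not. This raises the question of what the regret principle recommends when $G$ stays fixed as the data accumulate.

We answer this question for normal distributions. We add the regrets over $n\le N$ and only then take the supremum over $G$. The minimax value, over all selection rules, turns out to have the order

$$
\psi(m,N)=\begin{cases}
m\log(em^{-1}\log N), & m\le\log N,\\
m^{1/3}\log^{2/3}(eN/m), & \log N<m\le N,\\
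N^{1/3}, & m>N.
\end{cases}\tag{1}
$$

It is attained by a penalized likelihood rule that does not use $N$. For $m=o(\log N)$ we also obtain the exact constant. The penalties of Akaike and of Hannan and Quinn appear as the two ends of one minimax solution.

Most earlier results concern one sample size at a time. Shibata (1981) and Breiman and Freedman (1983) proved first order efficiency for rules of Akaike's type. The oracle inequalities of Kneip (1994) and of Cauchois, Ali and Duchi (2021) have remainders that grow like the square root of the oracle risk. Yang (2005) showed that consistency and the minimax rate are incompatible. The distinction between a fixed and a moving least favorable distribution was studied in learning theory by Antos and Lugosi (1998).

Accumulated prediction errors were analyzed to leading order by Speed and Yu (1993) and Ing (2007). The closest work is that of van Erven, Grünwald and de Rooij (2012). They compared a mixture predictor with oracles that switch between models, at a logarithmic cost per switch, and showed that consistency is compatible with minimax cumulative risk. For two nested models, van der Pas and Grünwald (2018) showed that the associated selection rule, like that of Hannan and Quinn, comes within a factor $\log\log n$ of the minimax risk. These papers do not determine the smallest achievable regret, and to our knowledge neither (1) nor the exact constant was known.

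Section 2 sets up the criterion. In Section 3 we show that no distribution is difficult for Akaike's penalty at many sample sizes. Section 4 contains the minimax theorem and shows that its penalty is necessary. Section 5 discusses the results and their limits.

**2. The cumulative minimax criterion.** Let $\mathscr G_m$ be the class of centered normal distributions of $(Y,X_1,\dots,X_m)$ whose finite dimensional covariance matrices are nonsingular. Put $\sigma_k^2=\operatorname{Var}(Y\mid X_1,\dots,X_k)$, so that $\sigma_0^2=\operatorname{Var}Y$, and put $a_i=\log(\sigma_{i-1}^2/\sigma_i^2)\ge0$. The models available at sample size $n\ge4$ are $k=0,\dots,m_n$, where $m_n=\min(m,\lfloor n/2\rfloor)$. By Theorem 1.1 of Breiman and Freedman (1983), the least squares predictor $\widehat Y^k(n+1)$ has mean squared error

$$
\theta_n^k=\sigma_k^2\,\frac{n-1}{n-k-1}.\tag{2}
$$

Thus $\log\theta_n^k=\log\sigma_k^2+g_n(k)$, where

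$$
g_n(k)=\sum_{i=1}^k\gamma_n(i),\qquad \gamma_t(i)=\int_0^1\frac{dv}{t-i-v}.
$$

The integral shows that

$$
\frac1n\le\gamma_n(i)\le\frac1{n-i-1}\le\frac4n,\qquad i\le m_n,\tag{3}
$$

$$
\gamma_t(i)-\gamma_{t'}(i)\ge\frac1t-\frac1{t'},\qquad i+1<t<t'.\tag{4}
$$

Let $k_n$ be the smallest minimizer of $\theta_n^k$ over $k\le m_n$. By (4), a model $k<k_n$ remains worse than $k_n$ at all later sample sizes. Hence $k_n$ is nondecreasing in $n$. The loss for choosing model $k$ is

$$
L_n(k)=\log\big(\theta_n^k/\theta_n^{k_n}\big).
$$

This is a scale free form of the regret of Goldenshluger and Greenshtein (2000). Remark 1 treats their normalized difference $(\theta_n^k-\theta_n^{k_n})/\sigma_0^2$.

A selection rule is a sequence $\delta=(\hat k_n)$, where $\hat k_n\le m_n$ is any, possibly randomized, function of the first $n$ observations. It may depend on $m$ and $N$. Define

$$
R_N(G,\delta)=\sum_{n=4}^N E_GL_n(\hat k_n),\qquad r_N(\delta)=\sup_{G\in\mathscr G_m}R_N(G,\delta),\qquad r^*(m,N)=\inf_\delta r_N(\delta).
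$$

DEFINITION 1. Let $N\to\infty$ and $m=m(N)$. A sequence of rules is *asymptotically minimax* if $r_N(\delta)/r^*(m,N)\to1$. It is *of minimax order* if this ratio is bounded.

The penalized rules that we use have

$$
C_n(k)=c_n\,n\,g_n(k).\tag{5}
$$

Since $ng_n(k)\sim k$ for $k=o(n)$, we call $c_n$ the penalty per parameter. If $S_k$ is the residual sum of squares of model $k$, the rule minimizes

$$
\log S_k+2c_ng_n(k)=\log\sigma_k^2+(2c_n-1)g_n(k)+Z_k/n,\tag{6}
$$

where $Z_k=n\{\log(S_k/\sigma_k^2)+g_n(k)\}$. For $c_n=1$ it minimizes $S_k/(n-k-1)^2$, a version of the criterion of Craven and Wahba (1979). We refer to this case as Akaike's penalty.

Below, $K$ and $\kappa$ denote positive absolute constants that may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm.

**3. Akaike's penalty and the cube root law.** We first control the noise in (6). For $k\le l\le m_n$ let

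$$
u(k,l)=u(l,k)=l-k+n\log(\sigma_k^2/\sigma_l^2).
$$

This function is additive over adjacent intervals. We use the following case of Theorem 1 of Móricz (1976). If random variables satisfy $E|Z_k-Z_l|^6\le Ku(k,l)^3$ for all $k<l$, with $u$ nonnegative and additive, then the same bound holds for $E\max_{k\le j\le l}|Z_j-Z_k|^6$ with a larger absolute constant.

LEMMA 1. *For $G\in\mathscr G_m$ and $k<l\le m_n$,*

$$
E\max_{k\le j\le l}|Z_j-Z_k|^6\le Ku(k,l)^3.
$$

PROOF. Write $d=l-k$, $a=\log(\sigma_k^2/\sigma_l^2)$, $\tau=e^a-1$ and $u=d+na$. It suffices to show that $\|Z_k-Z_l\|_6\le K\sqrt u$. Conditioning on the first $l$ explanatory variables gives, in distribution,

$$
S_l=\sigma_l^2V,\qquad S_k-S_l=\sigma_l^2Q,\qquad Q=(\xi_1+\sqrt{\tau W})^2+\xi_2^2+\dots+\xi_d^2,\tag{7}
$$

where $V\sim\chi^2_{n-l}$, $W\sim\chi^2_{n-k}$ and $\xi\sim N(0,I_d)$ are independent. Also $S_k/\sigma_k^2\sim\chi^2_{n-k}$. We have $Z_k-Z_l=n\log(A/B)$, where

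$$
A=\frac{e^{-a}(V+Q)}{n-k-1},\qquad B=\frac V{n-l-1}.
$$

Both $\|\log A\|_6$ and $\|\log B\|_6$ are at most $Kn^{-1/2}$. This settles the cases $a>1$ and $n<100$.

In the remaining case $u\le2n$, $\tau\le2a$, and $1/A$ and $1/B$ are bounded in $L^{12}$. The coefficient of $V$ in $A-B$ is $O(u/n^2)$, and $|EA-EB|\le Kd/n^2$. Moreover,

$$
\|V-EV\|_{12}\le K\sqrt n,\qquad \|Q-EQ\|_{12}\le K(\tau\sqrt n+\sqrt{\tau n}+\sqrt d)\le K\sqrt u.
$$

Hence $\|A-B\|_{12}\le K\sqrt u/n$. Now use $|\log(A/B)|\le|A-B|(1/A+1/B)$ and the Cauchy–Schwarz inequality. □

A sample size is difficult when two distant models are both nearly optimal. The next lemma shows that the best model must then move quickly, so this cannot happen often. Let $w_n(x)$ be the difference between the largest and the smallest $k\le m_n$ with $nL_n(k)\le x$. From now on $M\ge8$ denotes a power of two, and

$$
D_M=k_{4M}-k_{M/2}.
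$$

LEMMA 2. *If $x\ge1$ and $b\ge26x$, then*

$$
\frac1M\,\#\{M\le n<2M:\ w_n(x)\ge b\}\le\frac{52\,D_M\,x}{b^2}.
$$

PROOF. We may assume $b\le M$, since otherwise the set is empty. Put $h=\lceil12Mx/b\rceil$, so that $h\le13Mx/b\le M/2$. Take $n$ in the set, and let $k^-<k^+$ be the two extreme models in the definition of $w_n(x)$. For $j\le k^+-b/4$, (4) gives

$$
\log\frac{\theta_{n+h}^j}{\theta_{n+h}^{k^+}}\ge-\frac xn+\frac b4\Big(\frac1n-\frac1{n+h}\Big)>0,
$$

because $n+h<3M$. Thus $k_{n+h}>k^+-b/4$. Likewise, for $k^-+b/4\le j\le m_{n-h}$,

$$
\log\frac{\theta_{n-h}^j}{\theta_{n-h}^{k^-}}\ge-\frac xn+\frac b4\Big(\frac1{n-h}-\frac1n\Big)>0,
$$

so $k_{n-h}<k^-+b/4$. Therefore $k_{n+h}-k_{n-h}>b/2$. Since $k_n$ is nondecreasing,

$$
\sum_{M\le n<2M}(k_{n+h}-k_{n-h})\le2hD_M.
$$

The set thus has at most $4hD_M/b$ elements. □

THEOREM 1. *Let $\delta$ be the rule with $c_n\equiv1$. For every $G\in\mathscr G_m$ and $x>0$,*

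$$
\frac1M\sum_{M\le n<2M}P_G\{nL_n(\hat k_n)>x\}\le\frac{K(1+D_M)}{x^3}.\tag{8}
$$

*Put $\Gamma_N=1+\sum_{M\le N}(1+D_M)^{1/3}$, $\bar m=\min(m,N)$ and $s=\log(eN/\bar m)$. Then*

$$
R_N(G,\delta)\le K\Gamma_N,\qquad \Gamma_N\le K\big(s+\bar m^{1/3}s^{2/3}\big).\tag{9}
$$

PROOF. We may assume $x\ge1$. Let $w=w_n(2x)=k^+-k^-$. If $x<nL_n(\hat k_n)\le2x$, then $\hat k_n$ and $k_n$ lie in $[k^-,k^+]$, and $Z_{k_n}-Z_{\hat k_n}>x$ by (6). By (3), $u(k^-,k^+)\le5w+2x$. Lemma 1 therefore yields

$$
P\{x<nL_n(\hat k_n)\le2x\}\le K\min\{1,(w+x)^3/x^6\}.\tag{10}
$$

For $w<52x$ this is at most $Kx^{-3}$. Group the other $n$ according to $b\le w<2b$, where $b=52x2^j$, $j\ge0$. By Lemma 2, the average of (10) over $M\le n<2M$ is at most

$$
\frac K{x^3}+KD_M\,x\sum_b\frac1{b^2}\min\Big\{1,\frac{b^3}{x^6}\Big\}\le\frac{K(1+D_M)}{x^3}.
$$

Adding these bounds for $x,2x,4x,\dots$ proves (8).

The left side of (8) is also at most $1$. Integration in $x$ gives

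$$
\sum_{M\le n<2M}EL_n(\hat k_n)\le K(1+D_M)^{1/3}.
$$

The terms with $n<8$ are bounded, by (10). This proves the first part of (9).

Since $D_M\le2M$, the terms of $\Gamma_N$ with $M\le\bar m$ add up to at most $K\bar m^{1/3}$. Further terms occur only if $m<N$, and there are at most $2s$ of them. As $\sum_MD_M\le3m$, Hölder's inequality gives the second part. □

The loss $L_n$ ignores the fact that the same data select and fit the model. The bound remains true for the prediction errors that are actually incurred.

THEOREM 2. *For the rule with $c_n\equiv1$ and every $G\in\mathscr G_m$,*

$$
\sum_{n=4}^N\Big(E_G\big[Y(n+1)-\widehat Y^{\hat k_n}(n+1)\big]^2-\min_{k\le m_n}\theta_n^k\Big)\le K\sigma_0^2\,\Gamma_N\le K\sigma_0^2N^{1/3}.
$$

PROOF. Let $\sigma_0=1$, and orthonormalize the $X_i$ in their given order, which does not change the predictors. Let $\tilde\theta_n^k$ be the prediction error of model $k$ conditional on the sample, and let $\tilde Z_k=n(\tilde\theta_n^k-\theta_n^k)$. By (2), $\theta_n^k\le3$. The terms with $n<128$ are bounded, because $E\tilde\theta_n^{\hat k_n}\le\sum_k\theta_n^k$. Since $E\tilde Z_{k_n}=0$, each of the other terms is at most

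$$
3EL_n(\hat k_n)+n^{-1}E|\tilde Z_{\hat k_n}-\tilde Z_{k_n}|.
$$

We first show that Lemma 1 holds for $\tilde Z$ when $n\ge128$. Use $d,a,u$ as in its proof. Split the design of model $l$ into blocks $\mathbf X_1,\mathbf X_2$ with $k$ and $d$ columns, and let $\mathbf e$ be its vector of errors. Let $\alpha$ be the coefficient vector of $\mathbf X_2$ and $\hat\alpha$ its estimate in model $l$. Put

$$
F=(\mathbf e/\sigma_l,\mathbf X_2),\qquad H=I+F'\mathbf X_1(\mathbf X_1'\mathbf X_1)^{-2}\mathbf X_1'F.
$$

Partitioned regression gives $\tilde\theta_n^k=v'Hv$ and $\tilde\theta_n^l=\hat v'H\hat v$, where $v=(\sigma_l,\alpha)$ and $\hat v=(\sigma_l,\alpha-\hat\alpha)$. The vector $\hat v$ is a function of the Wishart matrix of residuals of $F$ on $\mathbf X_1$, so it is independent of $H$. For a fixed unit vector $z$, $z'Hz$ is distributed as $1+\chi^2_k/\chi^2_{n-k+1}$, with independent numerator and denominator. Its mean $\mu$ is at most $3$, and $\|z'Hz-\mu\|_6\le Kn^{-1/2}$. Now

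$$
\tilde\theta_n^k-\tilde\theta_n^l=\mu(|v|^2-|\hat v|^2)+\operatorname{tr}\{(H-\mu I)(vv'-\hat v\hat v')\}.
$$

Here $|\alpha|^2\le a$ and $|\alpha-\hat\alpha|^2\sim\sigma_l^2\chi^2_d/\chi^2_{n-l+1}$. Thus the first term, after centering, has $L^6$ norm at most $K\sqrt d/n$. The second term has mean zero. Conditioning on $\hat v$ and diagonalizing $vv'-\hat v\hat v'$ bounds its $L^6$ norm by

$$
Kn^{-1/2}\big\|\,|\hat\alpha|\,(|v|+|\hat v|)\big\|_6\le K\sqrt u/n.
$$

The inequality of Móricz now gives the claim.

Let $U_n=u(\hat k_n,k_n)$. By (3), $U_n\le5|\hat k_n-k_n|+nL_n(\hat k_n)$. If $x\ge26$ and $U_n>6x^2$, then either $nL_n(\hat k_n)>x$ or $w_n(x)\ge x^2$. By (8) and Lemma 2, the average of $P\{U_n>6x^2\}$ over $M\le n<2M$ is at most $K(1+D_M)/x^3$.

Split according to $6x^2<U_n\le24x^2$, where $x=26\cdot2^j$, $j\ge0$. The claim and the Cauchy–Schwarz inequality give

$$
E|\tilde Z_{\hat k_n}-\tilde Z_{k_n}|\le K+K\sum_x x\,P\{U_n>6x^2\}^{1/2}.
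$$

By concavity, the average of the right side over $M\le n<2M$ is at most

$$
K+K\sum_xx\min\{1,(1+D_M)/x^3\}^{1/2}\le K(1+D_M)^{1/3}.
$$

Summing over $M$ and using (9) completes the proof. □

**4. The minimax regret and the minimax penalty.** The term $s$ in (9) dominates when $m$ is smaller than $\log N$. It can then be reduced by a larger penalty. Let $\ell_n=\max\{0,\log(m^{-1}\log n)\}$, and let $\delta^*$ be the rule (5) with

$$
c_n^*=\begin{cases}1,&\log n\le m,\\ (\sqrt{\ell_n}+8)^2,&\log n>m.\end{cases}\tag{11}
$$

The number $8$ is chosen for convenience in the proof. The following theorem is our main result.

THEOREM 3. (i) *There is an absolute constant $N_0$ such that, for all $N\ge N_0$ and $1\le m\le\infty$,*

$$
\kappa\,\psi(m,N)\le r^*(m,N)\le r_N(\delta^*)\le K\psi(m,N).
$$

(ii) *If $m=o(\log N)$, then $\delta^*$ is asymptotically minimax and*

$$
r^*(m,N)=(2+o(1))\,m\log\frac{\log N}m .
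$$

The proof requires three lemmas. The first bounds the regret of large penalties.

LEMMA 3. *If $m<\infty$ and $64\le c_n\le c$ for $4\le n\le N$, then the rule* (5) *satisfies*

$$
r_N(\delta)\le2mc+Kmc^{2/3}+K\sum_{n=4}^N\frac1n\exp(-c_n+7\sqrt{c_n}).
$$

PROOF. Put $\varepsilon=c^{-1/3}$ and $\Lambda=2c(1+\varepsilon)$. Let $j_n$ be the smallest minimizer of $\log\sigma_k^2+\Lambda g_n(k)$ over $k\le m_n$. Like $k_n$, it is nondecreasing. Considering $\hat k_n\le k_n$ and $\hat k_n>k_n$ separately, we obtain

$$
L_n(\hat k_n)\le\sum_{j_n<i\le m_n}a_i+\mathbf 1\{\hat k_n<j_n\}\log\frac{\sigma^2_{\hat k_n}}{\sigma^2_{j_n}}+\frac4n(\hat k_n-k_n)_+ .
$$

We sum each of the three terms over $n$.

*The first term.* For an index $i$ that occurs in it, let $n(i)$ be the last $n\le N$ with $j_n<i$. Then $a_i$ occurs only for $\max(4,2i)\le n\le n(i)$, hence at most $n(i)-i-1$ times. The indices with $n(i)=n$ form an interval $J\subset(j_n,m_n]$ that starts at $j_n+1$. By the definition of $j_n$, all initial partial sums of $a_i-\Lambda\gamma_n(i)$ over $J$ are nonpositive. The weights $n-i-1$ are positive and decreasing, so summation by parts and (3) give

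$$
\sum_{i\in J}(n-i-1)a_i\le\Lambda\sum_{i\in J}(n-i-1)\gamma_n(i)\le\Lambda|J|.
$$

The total is at most $\Lambda m=2mc+2mc^{2/3}$.

*The second term.* Fix $k<l$, and put $d=l-k$ and $a=\log(\sigma_k^2/\sigma_l^2)$. If $j_n=l$, then $a>\Lambda\{g_n(l)-g_n(k)\}\ge\Lambda d/n$, and so $u(k,l)\le2na$. By (6), the choice $\hat k_n=k$ then requires $Z_l-Z_k\ge\varepsilon na/2$. By Lemma 1 this has probability at most $K\varepsilon^{-6}(na)^{-3}$. The pair $(k,l)$ thus contributes at most

$$
K\varepsilon^{-6}a^{-2}\sum_{n>\Lambda d/a}n^{-3}\le K\varepsilon^{-6}(\Lambda d)^{-2}\le Kd^{-2}.
$$

The total over all pairs is at most $Km$.

*The third term.* The sample sizes $n<mc^2$ contribute at most $\sum4m_n/n\le Km\log c$. For $n\ge mc^2$, apply (7) with $k=k_n$ and $l=k_n+d$. The optimality of $k_n$ gives $a\le4d/n$, whence $\tau\le5d/n$. Outside an event of probability at most $2e^{-\kappa n/c}$, we have $V\ge(1-c^{-1/2})n$ and $W\le9n/5$. The choice $\hat k_n=l$ requires $Q/V\ge2c_nd/n$. Outside the exceptional event it therefore requires

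$$
|\xi|\ge\sqrt d\,\Big(\sqrt{2c_n(1-c^{-1/2})}-3\Big).
$$

Since $P\{|\xi|\ge\sqrt d+y\}\le e^{-y^2/2}$ for $y\ge0$, this has probability at most $\exp\{-d(c_n-7\sqrt{c_n})\}$. Multiplying by $4d/n$ and summing over $d$ and $n$ gives the last term of the lemma. The exceptional events contribute at most $\sum_{n\ge mc^2}8m^2n^{-1}e^{-\kappa n/c}\le Km$. □

For the lower bounds we use distributions in which each variable becomes useful at a prescribed sample size. Let $q\le m$ be finite, and let $4q\le t_1\le\dots\le t_q$ be real numbers, called *entry times*. Take

$$
Y=\sum_{i\le q}\alpha_iX_i+\zeta,
$$

where $\zeta,X_1,X_2,\dots$ are independent standard normal variables. The coefficients $\alpha_i=\sigma_i(e^{a_i}-1)^{1/2}$ are determined by the requirement $a_i=\gamma_{t_i}(i)$. Then $1/t_i\le a_i\le2/t_i$ and $1\le\sigma_k^2\le e^{2q/t_1}<2$.

The increment $\log\theta_n^i-\log\theta_n^{i-1}$ has the sign of $t_i-n$ for $i\le q$, and is positive for $i>q$. Hence, by (4), for $n\ge4q$,

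$$
L_n(k)\ge\sum_{k<i\le q}\Big(\frac1{t_i}-\frac1n\Big)_++\sum_{i\le\min(k,q)}\Big(\frac1n-\frac1{t_i}\Big)_+ .\tag{12}
$$

The next lemma applies the method of Assouad (1983) to the entry times.

LEMMA 4. *There is an absolute constant $\eta_0\in(0,\frac12]$ with the following property. Let $b,B$ be positive integers with $bB\le m$. Let $\eta=\eta_0/\sqrt b$, $T_0\ge8bB/\eta_0$ and $T_j=T_0(1+\eta)^j$. Let $\mathscr N$ consist of the integers in the middle halves of the intervals $[T_{j-1},T_j]$, $1\le j\le B$. Then there is a prior on $\mathscr G_m$ under which every rule satisfies*

$$
P\Big\{L_n(\hat k_n)\ge\frac{\eta_0\sqrt b}{16n}\Big\}\ge\frac14,\qquad n\in\mathscr N.
$$

*In particular, $r^*(m,N)\ge\kappa B$ if $T_B\le N$.*

PROOF. Divide the first $q=bB$ variables into $B$ consecutive blocks of size $b$. All variables of block $j$ receive the same entry time, either $T_{j-1}$ or $T_j$. The two values have equal probabilities, independently for different blocks.

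Fix the entry times outside block $j$, and write $T=T_{j-1}$. Between the two remaining distributions, $a_i$ changes by at most $4\eta/T$ inside the block and not at all outside it. So $(e^{a_i}-1)^{1/2}$ changes by at most $K\eta/\sqrt T$ inside the block, and every $\log\sigma_i^2$ changes by at most $4b\eta/T$. The two coefficient vectors therefore satisfy

$$
|\alpha-\alpha'|^2\le Kb\eta^2/T+K(b\eta/T)^2\le K\eta_0^2/T.
$$

For $n\le2T$, the Kullback–Leibler divergence between the two laws of the sample is $n|\alpha-\alpha'|^2/2\le K\eta_0^2$. By Pinsker's inequality we can choose $\eta_0$ so that their total variation distance is at most $1/2$.

For $n$ in the middle half of $[T_{j-1},T_j]$, both $1/T_{j-1}-1/n$ and $1/n-1/T_j$ are at least $\eta/(8n)$. Consider the test that declares the earlier entry time when $\hat k_n$ includes at least half of block $j$. Its average error probability is at least $1/4$. By (12), an error entails a loss of at least $b\eta/(16n)$. This proves the first assertion.

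Since $\eta T\ge8$, the middle half contains at least $\eta T/4$ integers. Each block thus adds at least $\kappa b\eta^2=\kappa\eta_0^2$ to the cumulative Bayes regret. □

The last lemma uses a change of measure of the kind that underlies the constrained risk inequality of Brown and Low (1996).

LEMMA 5. *If $\omega=m^{-1}\log N\to\infty$, then $r^*(m,N)\ge(2-o(1))\,m\log\omega$.*

PROOF. Fix $\varepsilon\in(0,1/4)$. Put $h=(1-\varepsilon)\omega$, $T_i=N^\varepsilon e^{ih}$ and $y=2(1-3\varepsilon)\log\omega$. Note that $T_m=N$. Take $q=m$, and let the $\log t_i$ be independent and uniform on $[\log T_{i-1},\log T_i]$. Since $m/N^\varepsilon\to0$, we have $\alpha_i^2=(1+o(1))/t_i$. This and all subsequent $o(1)$ terms are uniform.

Fix $i$ and an integer $n\in[T_{i-1}e^{\varepsilon h},T_ie^{-\varepsilon h}]$, and condition on the $t_j$, $j\ne i$. Let $p(t)=P\{\hat k_n\ge i\mid t_i=t\}$. For large $\omega$, (12) shows that the conditional Bayes regret at $n$ is at least

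$$
\frac1h\int_{2n}^{T_i}\frac{p(t)}{2n}\,\frac{dt}t+\frac1h\int_{n/y}^n(1-p(t))\Big(\frac1t-\frac1n\Big)\frac{dt}t .\tag{13}
$$

We show that (13) is at least $(1-o(1))y/(hn)$. If $p(t)\ge\omega^{\varepsilon-1}$ throughout $[2n,T_i]$, the first term is at least $\varepsilon\omega^{\varepsilon-1}/(4n)$, which suffices.

Otherwise choose $t'\in[2n,T_i]$ with $p(t')<\omega^{\varepsilon-1}$, and let $t\in[n/y,n]$. Replacing $t$ by $t'$ reduces $\alpha_i$, multiplies the earlier coefficients by $1+O(1/t)$ and leaves the later ones unchanged. Thus $n|\alpha-\alpha'|^2\le(1+o(1))y$.

Under $t$, and given the design $\mathbf X$, the log-likelihood ratio of $t$ to $t'$ is $N(\nu/2,\nu)$, where $\nu=|\mathbf X(\alpha-\alpha')|^2\sim|\alpha-\alpha'|^2\chi^2_n$. It therefore exceeds $(1-2\varepsilon)\log\omega$ with probability $o(1)$. Consequently,

$$
p(t)\le\omega^{1-2\varepsilon}p(t')+o(1)=o(1).
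$$

The second term of (13) is then $(1-o(1))(y-1-\log y)/(hn)$, as required.

For each $i$, the sum of $1/n$ over the stated range is $(1-2\varepsilon+o(1))h$. The cumulative Bayes regret is thus at least $(1-2\varepsilon-o(1))my$. Now let $\varepsilon\to0$. □

PROOF OF THEOREM 3. If $m\ge\log N$, then $c_n^*=1$ for all $n\le N$, and the upper bound follows from (9).

If $m<\log N$, the sample sizes $n\le e^m$ contribute at most $Km$, again by (9). For the others, $\delta^*$ agrees with the rule that uses $c_n=(\sqrt{\ell_n}+8)^2$ throughout. For this rule $c_n-7\sqrt{c_n}\ge\ell_n+9\sqrt{\ell_n}$, so the sum in Lemma 3 is at most

$$
Km+m\int_0^\infty e^{-9\sqrt\ell}\,d\ell\le Km.
$$

Lemma 3 with $c=c_N$ now gives

$$
r_N(\delta^*)\le2m\ell_N+Km(1+\ell_N^{2/3}).
$$

This completes the upper bound in (i). Together with Lemma 5 it proves (ii).

Lemma 5 also gives the lower bound in (i) when $m^{-1}\log N$ exceeds some absolute constant $\omega_0$. In the remaining case put

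$$
q=\min\{m,\lfloor\eta_0N/(8e)\rfloor\},\qquad T_0=8q/\eta_0,\qquad s'=\log(N/T_0)\ge1.
$$

Apply Lemma 4 with $B=\lfloor\min(q,q^{1/3}s'^{\,2/3})\rfloor$ and $b=\lfloor q/B\rfloor\ge q/(2B)$. Then

$$
B\eta\le\sqrt2\,\eta_0B^{3/2}q^{-1/2}\le s',
$$

so $T_B\le N$ and $r^*(m,N)\ge\kappa B$. For $N\ge N_0$, the numbers $q$ and $s'$ have the orders of $\bar m$ and $\log(eN/\bar m)$. Since $m\ge\omega_0^{-1}\log N$, it follows that $B\ge\kappa\psi(m,N)$. □

REMARK 1. Theorem 3 holds unchanged for the loss $(\theta_n^k-\theta_n^{k_n})/\sigma_0^2$. This loss is at most $e^{g_n(k)}\min\{1,L_n(k)\}$, and $e^{g_n(k)}\le3$. In part (ii), the sample sizes $n\le m\sqrt{\ell_N}$ contribute $o(m\ell_N)$, and $e^{g_n(k)}\to1$ for the others. Under the priors used above the loss is at least $L_n(k)/\sigma_0^2$, where $\sigma_0^2<2$ in Lemma 4 and $\sigma_0^2\to1$ in Lemma 5.

REMARK 2. Akaike's penalty also adapts to the growth of the best model. Fix $\beta\in(0,1)$. On the subclass where $k_n\le n^\beta$ for all $n$, (9) gives the cumulative regret $O(N^{\beta/3})$. No rule has a smaller order there. Indeed, the prior of Lemma 4 with $B=\lfloor(N/2)^{\beta/3}\rfloor$, $b=B^2$ and $T_0=N/2$ is supported by this subclass.

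At a single large sample size the minimax regret has the familiar order $\sqrt{m_n}/n$. This follows from (10) and from Lemma 4 with $B=1$. Thus, for $m=\infty$, a regret of $\varepsilon$ can occur as late as $n\asymp\varepsilon^{-2}$. The next theorem shows that it need occur at only about $\varepsilon^{-3/2}$ sample sizes altogether.

THEOREM 4. *For $1\le m\le\infty$ and all $\varepsilon>0$ below an absolute constant,*

$$
\inf_\delta\sup_{G\in\mathscr G_m}E_G\,\#\{n\ge4:\ L_n(\hat k_n)>\varepsilon\}\asymp\frac{\min(m^{1/3},\varepsilon^{-1/2})}{\varepsilon},
$$

*with absolute constants. The rule with $c_n\equiv1$ attains this order for all $m$ and $\varepsilon$.*

PROOF. Call the right side $M_0$. For $c_n\equiv1$, (8) bounds the expected number by

$$
KM_0+K\sum_{M>M_0}\frac{\min(m,M)}{\varepsilon^3M^2}\le KM_0 .
$$

For the lower bound apply Lemma 4 with

$$
B=\Big\lfloor\min\Big(m^{1/3},\frac{\eta_0}{\sqrt{512\,\varepsilon}}\Big)\Big\rfloor,\qquad b=B^2,\qquad T_0=\frac{\eta_0B}{64\,\varepsilon}.
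$$

Then $T_0\ge8bB/\eta_0$ and $T_B\le2T_0$. The loss in the lemma is at least $2\varepsilon$, and $|\mathscr N|\ge B\eta T_0/4\ge\kappa M_0$. □

It remains to show that the size of the penalty in (11) is forced.

THEOREM 5. *Let $N\to\infty$ and $m=m(N)\le\infty$. In* (i) *and* (ii), *the rule* (5) *uses one value $c=c(N)\ge1$ at all $n\le N$.*

(i) *If $m=o(\log N)$, the rule is asymptotically minimax for $c=c_N^*$. It can be asymptotically minimax only if $c\sim\log(m^{-1}\log N)$.*

(ii) *If $m/\log N\to\infty$, the rule is of minimax order for $c=1$. It can be of minimax order only if $c\to1$.*

(iii) *Whatever the sequence $m(N)$, the rule with $c_n=\frac12\log n$ satisfies $r_N(\delta)/r^*(m,N)\to\infty$.*

PROOF. The positive assertions follow from Lemma 3, Theorem 1 and Theorem 3.

For the others, let $\lambda=\lambda(N)>1$ stay bounded away from $1$, and let $q\le m$ satisfy $q\lambda\to\infty$ and $q\lambda=o(N)$. Suppose that $2c_n-1\ge\lambda$ for $N/\lambda\le n\le N$. We claim that

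$$
r_N(\delta)\ge(1-o(1))\,q\,(\lambda-1-\log\lambda).\tag{14}
$$

Give the first $q$ variables the common entry time $t=N/\lambda$, and fix a small $\varepsilon>0$. For $t\le n\le(1-\varepsilon)N$ and large $N$, we have $na_i\le(1-\varepsilon/2)\lambda$ for all $i$. Hence $u(0,k)\le2k\lambda$, and by (6) the choice $\hat k_n=k$ requires $Z_0-Z_k\ge\varepsilon k\lambda/2$. Lemma 1 gives

$$
P\{\hat k_n>\varepsilon q\}\le K\varepsilon^{-6}\sum_{k>\varepsilon q}(k\lambda)^{-3}\to0 .
$$

By (12), the regret at $n$ is at least $(1-\varepsilon-o(1))\,q(1/t-1/n)$. Summing over $n$ and letting $\varepsilon\to0$ proves (14).

(i) Write $\ell=\ell_N$. If $c\ge(1+\varepsilon)\ell$ along a subsequence, apply (14) with $q=m$ and $\lambda=2(1+\varepsilon)\ell-1$. The regret is at least $(2+2\varepsilon-o(1))m\ell$, which exceeds the minimax value.

If $c\le(1-\varepsilon)\ell$ along a subsequence, let $Y$ be independent of the $X_i$. Apply (7) with $k=0$ and $l=1$, noting that $P\{V\le n\}\ge1/2$. For $n\ge\sqrt N$, model $1$ is preferred to model $0$ with probability at least

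$$
\tfrac12P\{\xi_1^2>(2-2\varepsilon+o(1))\ell\}=e^{-(1-\varepsilon+o(1))\ell}.
$$

On this event the loss is at least $1/n$. Since $\log N=me^\ell$, the cumulative regret is at least $me^{(\varepsilon-o(1))\ell}$. This is of larger order than $m\ell$.

(ii) Put $q=\min(m,\lfloor\sqrt N\rfloor)$. If $c\ge c_0>1$ along a subsequence, (14) with $\lambda=2c_0-1$ gives a regret of order at least $q$. However, $\psi(m,N)=o(q)$.

(iii) With the same $q$ and $\lambda=\frac12\log N$, (14) gives a regret of order at least $q\log N$. For every sequence $m(N)$ we have $\psi(m,N)=o(q\log N)$. □

Table 1 collects the results. Entries preceded by $\sim$ include the exact constant, and the other regrets are orders of magnitude.

TABLE 1
*Minimax regrets and the corresponding penalties per parameter*

| Number of variables | Sum of the separate minimax regrets | Minimax cumulative regret | Penalty |
|---|---|---|---|
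| $m$ fixed | $\log N$ | $\sim2m\log\log N$ | $\sim\log\log N$ |
| $m=o(\log N)$ | $m^{1/2}\log N$ | $\sim2m\log(m^{-1}\log N)$ | $\sim\log(m^{-1}\log N)$ |
| $\log N\le m\le N$ | $m^{1/2}\log(eN/m)$ | $m^{1/3}\log^{2/3}(eN/m)$ | $1$ |
| $m>N$ | $N^{1/2}$ | $N^{1/3}$ | $1$ |

**5. Discussion.** We return to the comparison that Goldenshluger and Greenshtein (2000) drew with Schwarz (1978). With a fixed number of variables, holding the distribution fixed does make the minimax penalty diverge. It diverges like $\log\log N$, however, and not like $\log N$. Lemma 3 displays the balance. A large penalty $c$ delays each useful variable, at a total cost of about $2c$ per variable. It also admits useless variables, at a total cost of roughly $e^{-c}\log N$. The best compromise is $c\approx\log(m^{-1}\log N)$. The critical constant of Hannan and Quinn thus arises from prediction alone, with no requirement of consistency. Once $m$ exceeds $\log N$, delay is the greater danger and Akaike's penalty takes over.

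The exponent $1/3$ is familiar from the minimization of a Brownian motion with parabolic drift [Kim and Pollard (1990)] and from isotonic regression [Zhang (2002); Kotłowski, Koolen and Malek (2016)]. Here the function $k\mapsto\theta_n^k$ need have no curvature, and at a particular $n$ it may be flat. Lemma 2 replaces curvature in $k$ by the monotone movement of the best model in $n$.

Three questions remain open. We have not found the exact constant when $m$ is of order $\log N$ or larger. Our lower bounds concern the regret of the choice, and for the incurred prediction errors of Theorem 2 we prove only an upper bound. Finally, normality enters through (2), (7) and the computation in Theorem 2, and we have not treated heteroscedastic or nonlinear regressions.
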